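# A Short Analysis of Variance Penalizing AdaBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the upper bound behind VadaBoost, the variance penalizing boosting algorithm of Shivaswamy and Jebara. The gap between the bound and the true cost is shown to be $1-\lambda$ times a variance, and both claims of their main theorem can be read off from this identity. Their second guarantee, that VadaBoost needs at most twice as many iterations as AdaBoost, was originally obtained by a separate calculation for $\lambda=0$. Here it is deduced from the upper bound itself, and it holds for every $0\le\lambda\le1$.

## 1 Introduction

Boosting algorithms build a classifier by repeatedly calling a weak learner on reweighted data. In AdaBoost [2], the weights arise naturally because the cost is a sum with one term per example. Empirical Bernstein bounds [4] suggest that the sample variance of the loss should be kept small along with its mean. The resulting cost, however, contains the square of a sum, which couples the examples. EBBoost [6] handles this cost by searching through all the weak learners.

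Shivaswamy and Jebara [7] removed the need for this search with VadaBoost. Their main result [7, Theorem 3] bounds the cost by a sum with one term per example, with equality at the current classifier. Their proof, the only earlier one we know of, splits the examples into two groups, expands a square, rewrites the weight of each group in terms of the other, and collects terms until a remainder of known sign appears.

The proof in this paper leaves the square unexpanded. It uses only the fact that a second moment minus a squared mean is a variance, which is the quadratic case of Jensen's inequality. Decoupling a cost by Jensen's inequality is a standard device in majorization-minimization [3], and it has been used for parallel boosting updates [1]. Our contribution is to observe that the theorem of [7] is an instance of this device, and that it already contains the comparison with AdaBoost [7, Theorem 5]. None of the proofs below relies on a cited result.

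Throughout, $(X_i,y_i)_{i=1}^n$ is a training set with $X_i\in\mathcal X$ and $y_i\in\{\pm1\}$. A weak learner is a map $G:\mathcal X\to\{\pm1\}$. As in [7], we write $I:=\{i \mid G(X_i)=y_i\}$ and $J:=\{j \mid G(X_j)\ne y_j\}$.

## 2 Algorithms

This section recalls the two algorithms and their costs. For $f:\mathcal X\to\mathbf R$, the cost of AdaBoost is $L(f):=\sum_{i=1}^n e^{-y_if(X_i)}$. Given $0\le\lambda\le1$, the cost of VadaBoost is

$$
C_\lambda(f):=L(f)^2+\lambda\Big(n\sum_{i=1}^n e^{-2y_if(X_i)}-L(f)^2\Big). \tag{1}
$$

The quantity multiplying $\lambda$ is $n^2$ times the variance of the losses under the uniform distribution on the examples. Hence $C_\lambda(f)\ge L(f)^2$. Also, $C_\lambda(0)=L(0)^2=n^2$.

---

**Algorithm 1** VadaBoost [7]

Start from $f_0=0$. For $s=1,2,\ldots$:

1. Set $w_i\leftarrow e^{-y_if_{s-1}(X_i)}/L(f_{s-1})$ and $u_i\leftarrow\lambda nw_i^2+(1-\lambda)w_i$.
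2. Fit a weak learner $G^s$ using the weights $u_i$. Its error rate is $\epsilon_s:=\sum_{j\in J}u_j\big/\sum_{i=1}^nu_i$.
3. Set $\alpha_s\leftarrow\frac14\log\frac{1-\epsilon_s}{\epsilon_s}$, and stop if $\alpha_s\le0$.
4. Set $f_s\leftarrow f_{s-1}+\alpha_sG^s$.

---

AdaBoost is the same procedure with $u_i=w_i$ and with $\frac12$ in place of $\frac14$. If $\epsilon_s=0$, then $G^s$ classifies every example correctly, and the infinite step sends either cost to zero. We therefore assume that $\epsilon_s>0$.

## 3 Derivation of the upper bound

Fix an iteration $s$. Substituting $e^{-y_if_{s-1}(X_i)}=L(f_{s-1})\,w_i$ into (1) gives

$$
C_\lambda(f_{s-1}+\alpha G^s)=L(f_{s-1})^2\,V(\alpha), \tag{2}
$$

where

$$
V(\alpha):=\lambda n\Big(\sum_{i\in I}w_i^2e^{-2\alpha}+\sum_{j\in J}w_j^2e^{2\alpha}\Big)+(1-\lambda)\Big(\sum_{i\in I}w_ie^{-\alpha}+\sum_{j\in J}w_je^{\alpha}\Big)^2. \tag{3}
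$$

In place of $V$, the algorithm minimizes

$$
U(\alpha):=\sum_{i\in I}u_ie^{-2\alpha}+\sum_{j\in J}u_je^{2\alpha},\qquad u_i=\lambda nw_i^2+(1-\lambda)w_i. \tag{4}
$$

These are the functions $V(\alpha;\mathbf w,\lambda,I,J)$ and $U(\alpha;\mathbf w,\lambda,I,J)$ of [7]. We first record the usual step size calculation [2, 5]. It is needed for the consequences of the main theorem, but not for its proof.

**Lemma 1** *The step $\alpha_s$ minimizes $U$, and $U(\alpha_s)=2\sqrt{\epsilon_s(1-\epsilon_s)}\;U(0)$.*

**Proof** By the definition of $\epsilon_s$, we have $U(\alpha)/U(0)=(1-\epsilon_s)e^{-2\alpha}+\epsilon_se^{2\alpha}$. The two terms have the fixed product $\epsilon_s(1-\epsilon_s)$, so their sum is least when both equal $\sqrt{\epsilon_s(1-\epsilon_s)}$. This happens at $\alpha=\alpha_s$. ∎

The next statement is the main theorem [7, Theorem 3].

**Theorem 2** *Let $0\le\lambda\le1$, let $w_1,\ldots,w_n$ be nonnegative weights summing to one, and let $I,J$ partition $\{1,\ldots,n\}$. Then $V(\alpha)\le U(\alpha)$ for all real $\alpha$, and $V(0)=U(0)$.*

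**Proof** Put $z_i=e^{-\alpha}$ on $I$ and $z_i=e^{\alpha}$ on $J$, and let $m=\sum_iw_iz_i$. The term $\lambda n\sum_iw_i^2z_i^2$ is common to (3) and (4), so

$$
U(\alpha)-V(\alpha)=(1-\lambda)\Big(\sum_{i=1}^nw_iz_i^2-m^2\Big)=(1-\lambda)\sum_{i=1}^nw_i(z_i-m)^2. \tag{5}
$$

This is nonnegative, and it vanishes at $\alpha=0$, where $z_i=m=1$ for all $i$. ∎

**Corollary 3** *Every update of VadaBoost strictly lowers the cost (1). More precisely,*

$$
C_\lambda(f_s)\le2\sqrt{\epsilon_s(1-\epsilon_s)}\;C_\lambda(f_{s-1}).
$$

**Proof** Applying (2), Theorem 2 and Lemma 1 in turn,

$$
\frac{C_\lambda(f_s)}{C_\lambda(f_{s-1})}=\frac{V(\alpha_s)}{V(0)}\le\frac{U(\alpha_s)}{U(0)}=2\sqrt{\epsilon_s(1-\epsilon_s)}.
$$

An update is made only when $\epsilon_s<\frac12$, and then the right side is less than one. ∎

Identity (5) also explains the form of the weights $u_i$. The only part of the cost that couples the examples is the squared mean $m^2$. Replacing it with the mean square $\sum_iw_iz_i^2$ leaves exactly $u_i$ as the coefficient of $z_i^2$.

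Unlike the calculation in [7], the argument never uses the fact that $z_i$ takes only two values. For any real-valued function $h$, taking $z_i=e^{-y_ih(X_i)}$ gives

$$
C_\lambda(f_{s-1}+h)\le L(f_{s-1})^2\sum_{i=1}^nu_ie^{-2y_ih(X_i)},
$$

with equality at $h=0$. The upper bound thus also covers confidence-rated weak learners [5].

## 4 How much is lost by using the bound?

In [7, Theorem 5], VadaBoost with $\lambda=0$ is compared with AdaBoost by computing the normalization factors of both algorithms. This reduces the claim to an inequality for a ratio of logarithms, which is stated there without proof. At $\lambda=0$, VadaBoost is AdaBoost with halved steps, and Telgarsky [8] gives convergence rates for such shortened steps in general.

Corollary 3 makes the comparison immediate for every $\lambda\in[0,1]$, because its factor is exactly the classical factor by which AdaBoost reduces $L$ [2, 5]. The case $\lambda=0$ of the following theorem contains [7, Theorem 5].

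**Theorem 4** *Let $0<\epsilon<\frac12$, and let $O_A$ be the value of $L^2$ after $S$ iterations of AdaBoost, each with error rate $\epsilon$. Run VadaBoost with any $0\le\lambda\le1$, and suppose that $\epsilon_s\le\epsilon$ in each iteration. Then*

$$
L(f_{2S})^2\le C_\lambda(f_{2S})\le O_A.
$$

**Proof** Let $r=2\sqrt{\epsilon(1-\epsilon)}$. An AdaBoost step $\alpha=\frac12\log\frac{1-\epsilon}{\epsilon}$ multiplies $L$ by $(1-\epsilon)e^{-\alpha}+\epsilon e^{\alpha}=r$. Hence $O_A=(nr^S)^2$. Since $\epsilon_s\le\epsilon<\frac12$, Corollary 3 shows that a VadaBoost step multiplies $C_\lambda$ by at most $r$. Hence $C_\lambda(f_{2S})\le n^2r^{2S}=O_A$. The inequality $L^2\le C_\lambda$ was noted after (1). ∎

The factor of two therefore has a simple source. Both algorithms shrink their own cost by a factor of $r$ or better in each iteration, and the cost of AdaBoost is squared before the two are compared.

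## 5 A limitation of the upper bound

EBBoost allows any $\lambda\ge0$, whereas VadaBoost requires $\lambda\le1$. Identity (5) holds for every real $\lambda$ and shows that this restriction is necessary for the bound $U$. Suppose that $\alpha\ne0$ and that both $I$ and $J$ carry positive weight. Then the variance in (5) is positive, so $U(\alpha)-V(\alpha)$ has the sign of $1-\lambda$. The bound is strict for $\lambda<1$, exact for $\lambda=1$, and false for $\lambda>1$.

## 6 Conclusions

This paper reduced the main theorem on VadaBoost to the nonnegativity of a variance. Together with the usual step size calculation, this gives a geometric decrease of the penalized cost whenever the error rates stay bounded below $\frac12$. It also gives the factor of two comparison with AdaBoost over the whole range $0\le\lambda\le1$. Since the argument needs only that an update multiplies each example's loss by some factor, it may be useful for variance penalization with other exponential losses.
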